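# A Sharp Moment Threshold for Efficient Nonparametric Causal Inference with Missing Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

When an exposure is missing at random given covariates and outcomes, the outcome is both the quantity being averaged and a variable that must be adjusted for. We show that a finite variance is then not enough for uniformly root-$n$ causal inference. Consider $d$ bounded covariates, $p$ outcomes with bounded conditional moments of order $q\ge2$, strict positivity, and nuisance functions in a Hölder ball of smoothness $s>(d+p)/2$. We prove that the minimax rate for the average treatment effect is, up to constants,
$$n^{-1/2}+(n\log n)^{-(q-1)/(q+p)}.$$
The nonparametric efficiency bound is finite throughout this model, but it is uniformly attainable if and only if $q\ge p+2$. The lower bound holds for every $s$, and already in a randomized trial with known assignment probability. The upper bound is attained by adding a polynomial correction to the one-step estimator. We also find the sharp worst-case replacement for the product-of-errors bound when outcomes are unbounded, and obtain the analogous three-moment threshold for a partially missing instrument with a scalar outcome.

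## 1 Introduction

Many studies record covariates and outcomes for everyone but exposures for only some subjects. Examples include the obstetric cohort of Zhang et al. (2016) and the surveys discussed by Molinari (2010); Wang et al. (2026) give a recent overview. Instruments can be missing in the same way (Mogstad and Wiswall, 2012). A standard assumption in these problems lets missingness depend on the outcome. Outcomes such as income or medical spending have long tails, so one must then learn how missingness depends on the outcome in regions where observations are few and large.

Williamson et al. (2012) and Zhang et al. (2016) proposed estimators for missing exposures based on parametric working models. Kennedy (2020) derived the nonparametric efficiency bound for outcomes in $\mathbb R^p$, along with a one-step estimator. His Theorem 2 bounds the bias by products of $L_2$ nuisance errors, which yields efficiency when smoothness exceeds half the dimension. Sundberg et al. (2026) carry the approach over to policy learning. However, the Cauchy–Schwarz step in Kennedy's theorem treats the outcome as bounded. This leaves open whether efficiency is possible for unbounded outcomes, by that estimator or any other.

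Existing lower bounds for treatment effects describe other obstacles. These include low smoothness on a compact domain (Robins et al., 2009), inaccurate black-box nuisance estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024), and weak overlap, which can make the efficiency bound infinite (Khan and Tamer, 2010). The closest result is due to Zeng et al. (2024). For a confounder with $k\lesssim n\log n$ categories, they bound the nonparametric part of the error below by $k/(n\log n)$ and above by $k/n$.

Here we show that the tail of the outcome is a separate obstacle, and we determine its cost up to constants. Under strict positivity and Kennedy's smoothness condition, uniformly efficient estimation is possible exactly when the $p$ outcomes have $p+2$ bounded conditional moments. A scalar outcome thus needs three moments, and with only two the minimax rate is $(n\log n)^{-1/3}$. Raising the smoothness index does not help. The logarithm in the rate is what makes efficiency possible at exactly $p+2$ moments.

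Our lower bound adapts the moment-matching constructions of Lepski et al. (1999), Wu and Yang (2016) and Zeng et al. (2024). Our estimator combines higher-order influence functions (Robins et al., 2008; Liu et al., 2017) with polynomial approximation. The latter is known to replace $n$ by $n\log n$ in entropy estimation (Jiao et al., 2015; Wu and Yang, 2016; Han et al., 2020). We apply it to regularized local Gram matrices, so no density assumptions are needed. Moment conditions that grow with dimension also arise for empirical processes indexed by smooth functions on unbounded domains (van der Vaart, 1994).

## 2 Missing Exposures

### 2.1 Setup

The data are $n$ independent copies of $O=(X,R,RZ,Y)\sim\mathbb P$. Here $X\in[0,1]^d$ holds covariates, $Z\in\{0,1\}$ is the exposure, $R$ indicates that $Z$ is observed, and $Y\in\mathbb R^p$ holds $p\ge1$ outcomes. A level $z$ of a multivalued exposure is handled by using $1(Z=z)$. With $W=(X,Y)$, define
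$$\begin{aligned}
\pi(W)&=\mathbb P(R=1\mid W), & \lambda(W)&=\mathbb P(Z=1\mid W,R=1),\\
\gamma(X)&=\mathbb E\{\lambda(W)\mid X\}, & \beta(X)&=\mathbb E\{Y\lambda(W)\mid X\},
\end{aligned}$$
and put $m=\beta/\gamma$ and $\beta_0=\mathbb E\{Y(1-\lambda)\mid X\}$.

Under consistency, positivity, $Z\perp Y^z\mid X$ and $R\perp Z\mid W$, Proposition 1 of Kennedy (2020) identifies
$$\psi=\mathbb E(Y^1)=\mathbb E\{m(X)\}.$$
Exchanging the exposure labels gives $\mathbb E(Y^0)$, and hence the average treatment effect.

A function belongs to the Hölder ball $\mathcal H^s(H)$ if its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $H$, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $H$. Fix $0<\epsilon\le1/4$, $H\ge1$, $M>0$, $s>0$ and $q\ge2$. The model $\mathcal P_{s,q}$ consists of all distributions satisfying:

- **(A1) Positivity.** $\epsilon\le\pi,\gamma\le1-\epsilon$ everywhere.
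- **(A2) Smoothness.** $\pi,\lambda\in\mathcal H^s(H)$ on $[0,1]^d\times\mathbb R^p$. Also $\gamma$ and the coordinates of $\beta,\beta_0$ lie in $\mathcal H^s(H)$ on $[0,1]^d$.
- **(A3) Moments.** $\mathbb E(|Y|^q\mid X)\le M$ almost surely.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(\mathbb P)$ norm, and $\mathbb P_n$ for a sample average. The integral $\mathbb Pf$ holds any estimated functions fixed. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,p,s,q,\epsilon,H,M)$. Throughout,
$$N=n\log n,\qquad r_n=N^{-(q-1)/(q+p)}.$$

The nonparametric efficient influence function is $\phi-\psi$ (Kennedy, 2020, Theorem 1), where
$$\phi=\frac{Y-m}{\gamma}\left\{\frac{R(Z-\lambda)}{\pi}+\lambda\right\}+m.$$
Its variance is bounded over $\mathcal P_{s,q}$, since $|\phi|\lesssim1+|Y|$.

Let $\hat\phi$ be the version with estimated nuisance functions, and set $\hat m=\hat\beta/\hat\gamma$ and $w=(Y-\hat m)/\hat\gamma$. Conditioning on $W$ and then on $X$ gives Kennedy's expansion
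$$\mathbb P\hat\phi-\psi=B+\mathbb P\{(m-\hat m)(\gamma/\hat\gamma-1)\},\qquad
B=\mathbb P\{w(\pi/\hat\pi-1)(\lambda-\hat\lambda)\}.\tag{1}$$

When $Y$ is unbounded, $B$ need not be $O(\|\hat\pi-\pi\|\|\hat\lambda-\lambda\|)$. For example, let $Y$ be scalar, symmetric and independent of $X$, with $\mathbb P(|Y|>t)=t^{-\nu}$ for $t\ge1$ and some $\nu>2$. Take $\pi=\lambda=1/2$, $\hat\gamma=\gamma$, $\hat\beta=\beta$, and
$$\hat\pi=\hat\lambda=\tfrac12-\tfrac14\,1\{Y>n^{1/(2\nu-1)}\}.$$
Then $\|\hat\phi-\phi\|\to0$, and the product of errors has order $n^{-\nu/(2\nu-1)}=o(n^{-1/2})$. Yet $B\asymp n^{-(\nu-1)/(2\nu-1)}$, so $\sqrt nB\to\infty$.

### 2.2 Minimax Lower Bound

The example concerns one estimator. Our first theorem applies to all of them.

**Theorem 1.** *For every $s>0$ and $q\ge2$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P_{s,q}}\mathbb P\left\{|\hat\psi-\psi|\ge c\,(n^{-1/2}+r_n)\right\}\ge\frac1{10}.$$
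*This remains true if it is known that $\gamma\equiv1/2$, that $X$ is independent of $(R,Z,Y)$, and that $\pi$, $\lambda$ and the density of $Y$ are infinitely differentiable.*

**Proof.** In every construction $X$ is uniform and independent of the other variables, and $R\perp Z\mid Y$. Fix a smooth symmetric density $g$ supported in $\{|y|\le1,\ |y|^q\le M/2\}$.

For the term $n^{-1/2}$, take $\pi=\lambda=1/2$ and compare the outcome densities $g(y)$ and $g(y)(1+c'n^{-1/2}y_1)$. Their $\chi^2$ divergence is at most $c'^2/n$, and their values of $\psi$ differ by order $n^{-1/2}$. Le Cam's two-point bound applies for small $c'$. It remains to prove the bound with $r_n$.

*Construction.* Put
$$L=\lceil\log n\rceil,\qquad a=\frac1{400e^2nL},\qquad T=c_*N^{1/(q+p)},$$
where $c_*$ is a small constant. For a large constant $\kappa\ge1$, choose $k\asymp T^p$ points $y^1,\dots,y^k\in[T,2T]^p$ on a grid of spacing $4\kappa$. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, equal to one on $[-1,1]^p$, and supported in $(-2,2)^p$. Write $\chi_j(y)=\chi\{(y-y^j)/\kappa\}$.

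Given $t_1,\dots,t_k\ge0$, set
$$\mu_j=a(3+2t_j),\qquad \pi_j=\frac{1+t_j}{3+2t_j},\qquad \lambda_j=\frac12+\frac1{4(1+t_j)}.$$
Let $Y$ have density proportional to $g(y)+\sum_j\mu_j\{g(y-y^j)+g(y+y^j)\}$, with normalizing constant $V=1+2\sum_j\mu_j$. Define
$$\begin{aligned}
\pi(y)&=\tfrac12+\textstyle\sum_j(\pi_j-\tfrac12)\{\chi_j(y)+\chi_j(-y)\},\\
\lambda(y)&=\tfrac12+\textstyle\sum_j(\lambda_j-\tfrac12)\{\chi_j(y)-\chi_j(-y)\}.
\end{aligned}$$
The bumps have disjoint supports. Both functions therefore take values in $[1/4,3/4]$, and they lie in $\mathcal H^s(H)$ once $\kappa$ is large. The density of $Y$ is even and $\lambda-1/2$ is odd. Hence $\gamma\equiv1/2$, $\beta=-\beta_0\equiv\psi/2$, and
$$\psi=\frac aV\sum_{j=1}^k y^j\left(2+\frac1{1+t_j}\right).\tag{2}$$

*Separation.* Under prior $i\in\{0,1\}$, draw the $t_j$ independently from the law $\nu_i$ of Lemma 2 in the Appendix. These laws are supported in $[0,25L^2]$, have mean one, and share their first $L$ moments. Their means of $1/(1+t)$ differ by at least $1/12$.

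With probability at least $0.95$ under either prior, $\sum_jt_j\le20k$. On this event $\sum_j\mu_j\le43ka$, so $V=1+o(1)$ and $\psi=o(1)$. Moreover,
$$\mathbb E|Y|^q\le M/2+CT^qka\le M/2+C'c_*^{q+p}\le M$$
for small $c_*$. Thus the distribution belongs to $\mathcal P_{s,q}$.

The first coordinate of $V\psi$ is at most $6akT$ and has prior standard deviation at most $2aT\sqrt k$. Its two prior means, say $\bar\psi_0$ and $\bar\psi_1$, differ by at least $akT/12$. Since $k\to\infty$, the following holds with probability at least $0.9$ under prior $i$ for large $n$: the distribution is in the model, and the first coordinate of $\psi$ is within $akT/48$ of $\bar\psi_i$.

*Indistinguishability.* Observe a Poisson process of data points with intensity $2nV\mathbb P$. On the bump at $y^j$, the measure $V\mathbb P$ gives the three values $(1,1)$, $(1,0)$, $(0,0)$ of $(R,RZ)$ the masses
$$a(3/4+t_j/2),\qquad a(1/4+t_j/2),\qquad a(2+t_j).$$
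At $-y^j$ the first two masses are exchanged. The process is therefore a superposition of a process with known intensity and, for each $j$, a $\mathrm{Poisson}(8nat_j)$ number of points from a known distribution. It suffices to compare these $k$ independent counts.

Their means are at most $\bar\tau=200naL^2=L/(2e^2)$. Expand each Poisson probability $e^{-\tau}\tau^l/l!$ in powers of $\tau$. The absolute coefficients of $\tau^r$ sum over $l$ to $2^r/r!$, and the terms with $r\le L$ agree under the two priors. The total variation distance for one count is thus at most
$$\frac12\sum_{r>L}\frac{(2\bar\tau)^r}{r!}\le\frac12\sum_{r>L}\left(\frac{2e\bar\tau}{r}\right)^r\le e^{-L}\le\frac1n.$$
For the whole process it is at most $k/n\to0$.

*Conclusion.* With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form a sample from $\mathbb P$. Suppose an estimator had error below $akT/48$ with probability at least $0.9$ throughout the model. Choosing the $\bar\psi_i$ nearest its first coordinate would give a test whose two errors are each at most $0.2+o(1)$. This contradicts the total variation bound. Finally, $akT\asymp T^{p+1}/N\asymp r_n$. ∎

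The construction explains the exponent. At distance $T$ from the origin there are about $T^p$ unit cubes, which together can carry probability $T^{-q}$. When each has probability of order $1/N$, the data cannot reveal how missingness and exposure vary together across them. Their contribution to the mean is $T^{1-q}\asymp r_n$.

The difficulty is due entirely to the unknown missingness mechanism. In the same family, $\mathbb P_n(2ZY)$ would be root-$n$ consistent if $Z$ were always observed, and $\mathbb P_n(2RZY/\pi)$ would be if $\pi$ were known.

### 2.3 Estimation & Inference

We now match Theorem 1 under the condition $s>(d+p)/2$. This is Kennedy's smoothness condition, applied to the $d+p$ arguments of $\pi$ and $\lambda$.

If $q>p+2$, Jensen's inequality gives (A3) with exponent $p+2$ and a different $M$, and we use the estimator for that exponent. So assume $2\le q\le p+2$ in the construction. Then
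$$\alpha:=\frac{2s}{2s+d+p}>\frac12\ge\frac{q-1}{q+p}.\tag{3}$$
We estimate one coordinate at a time. Thus $\beta,m,w,\phi,\psi$ denote first coordinates in the construction, while $\pi$ and $\lambda$ still depend on all of $Y$. For now suppose five independent samples of size $n$ are available. Cross-fitting will remove this convention.

**Partition.** Let $T$ be the largest power of two with $T^{q+p}\le N$. Define shells
$$S_0=[-1,1)^p,\qquad S_\ell=[-2^\ell,2^\ell)^p\setminus[-2^{\ell-1},2^{\ell-1})^p\quad(2\le2^\ell\le T).$$
Divide $[0,1]^d\times S_\ell$ into cubes of side
$$1\big/\big\lceil(N2^{-\ell(q+p)})^{1/(2s+d+p)}\big\rceil.$$
Index all these cells by $j$. Cell $j$ has side $h_j$, indicator $1_j$, probability $P_j$ and outcome scale $T_j=2^\ell$. With $\Delta=C_0\log n/n$ for a large constant $C_0\ge1$, put
$$\omega_j=h_j^{2s}P_j+1/N,\qquad \eta_j=h_j^{2s}P_j+\Delta\lesssim\omega_j\log^2n.$$

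Shell $\ell$ has probability $O(2^{-\ell q})$ and contains $O(2^{\ell p}h_j^{-(d+p)})$ cells. Its values of $\omega_j$ therefore sum to $O\{2^{-\ell q}(2^{\ell(q+p)}/N)^\alpha\}$. After multiplication by $2^\ell$, these bounds increase geometrically in $\ell$, by (3). Consequently
$$\sum_jT_j\omega_j\lesssim T^{1-q}\asymp r_n,\qquad
\sum_j\omega_j\lesssim(N^{-\alpha}+T^{-q})\log n.\tag{4}$$
In particular there are $O(N)$ cells.

**Initial estimates.** Let $b_j$ list the monomials of degree less than $s$ in the coordinates of cell $j$, centered and rescaled by $h_j$, with first entry one. We use three least squares fits.

1. In each cell, regress $R$ on $b_j$ in sample 1. Clip to $[\epsilon,1-\epsilon]$ to obtain $\hat\pi$.
2. In each cell, regress $Z$ on $b_j$ among subjects with $R=1$ in sample 2. Clip to $[0,1]$ to obtain $\hat\lambda$. Outside the cells set $\hat\pi=\hat\lambda=1/2$.
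3. In sample 3, regress $\hat\lambda(W)$ and $Y_1\hat\lambda(W)$ on piecewise polynomials in $X$ of degree less than $s$, using cubes of side $\asymp n^{-1/(2s+d)}$. Clip to $[\epsilon,1-\epsilon]$ and $[-M^{1/q},M^{1/q}]$, respectively, to obtain $\hat\gamma$ and $\hat\beta$.

Write $e_j^\pi=\|(\hat\pi-\pi)1_j\|^2$ and $e_j^\lambda=\|(\hat\lambda-\lambda)1_j\|^2$. These two errors are independent. Apply Lemma 3 in the Appendix to the response $R1_j$ with regressors $1_jb_j$, and to $RZ1_j$ with regressors $R1_jb_j$. Taylor's theorem and $\pi\ge\epsilon$ give
$$\mathbb Ee_j^\pi+\mathbb Ee_j^\lambda\lesssim\eta_j.\tag{5}$$

The region outside the cells has probability $O(T^{-q})$. Given sample 2, the regression functions in step 3 are within $O(\|\hat\lambda-\lambda\|)$ of $\gamma$ and $\beta$, by conditional Cauchy–Schwarz and (A3). Another use of Lemma 3, together with (3)–(5), yields
$$\mathbb E\left(\|\hat\pi-\pi\|^2+\|\hat\lambda-\lambda\|^2+\|\hat\gamma-\gamma\|^2+\|\hat\beta-\beta\|^2\right)
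\lesssim(N^{-\alpha}+T^{-q})\log^3n=o(r_n).\tag{6}$$

**Bias correction.** We next estimate the term $B$ in (1). Stack the following functions into a column vector:
$$v_j=1_j\cdot\left(b_j,\ \frac{wb_j}{T_j},\ \frac{w}{T_j\hat\pi},\ \hat\lambda\right).$$
It has fixed dimension, and $|v_j|\lesssim1$ because $|w|\lesssim T_j$ on the cell. Including the estimated functions in $v_j$ means that we will not need them to be smooth.

Let $\Sigma_j=\mathbb P(Rv_jv_j^\top)$, and let $\hat\Sigma_j$ be its empirical version from sample 4. Define
$$\Delta_j=\Delta+h_j^{2s}(\hat\Sigma_j)_{11},\qquad G_j=\hat\Sigma_j+\Delta_jI,\qquad u_j=G_j^{-1/2}v_j,$$
and
$$\xi_j=u_jw(R/\hat\pi-1),\qquad \Gamma_j=Ru_ju_j^\top,\qquad \zeta_j=u_jR(Z-\hat\lambda).$$

Take $J=\lfloor c_0\log n\rfloor$ for a small constant $c_0\in(0,1]$. With $\mathrm{Ch}_J$ the Chebyshev polynomial of degree $J$, set
$$Q(x)=\frac{1-\mathrm{Ch}_J(1-x)}{J^2x},\qquad F(x)=\frac{1-Q(x)}x=\sum_{k=0}^{J-2}a_kx^k.$$
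The substitution $x=1-\cos t$ gives $Q(x)=\sin^2(Jt/2)/\{J^2\sin^2(t/2)\}$. Thus $Q(0)=1$, and
$$0\le Q(x)\le1,\qquad xQ(x)\le2/J^2\qquad(0\le x\le2).\tag{7}$$
The coefficients of $\mathrm{Ch}_J(1-x)$ alternate in sign, so $\sum_k|a_k|\le\mathrm{Ch}_J(2)\le4^J$.

Let $\mathbb U_n$ average over ordered tuples of distinct observations in sample 5. Our correction is
$$\hat B=\sum_{k=0}^{J-2}a_k\,\mathbb U_n\Big\{\sum_j\xi_j(O_0)^\top\Gamma_j(O_1)\cdots\Gamma_j(O_k)\,\zeta_j(O_{k+1})\Big\}.\tag{8}$$
The next lemma is the main step. It shows that the correction reduces the cost of each cell from the $\log n/n$ in (5) to $1/(n\log n)$, with negligible added variance.

**Lemma 1.** *Let $s>(d+p)/2$ and $2\le q\le p+2$. For sufficiently large $C_0$ and sufficiently small $c_0$, there is an event $\mathcal E$ of probability $1-O(n^{-2})$ such that, uniformly over $\mathcal P_{s,q}$,*
$$\mathbb E(|\hat B-B|\,1_{\mathcal E})\lesssim r_n.$$

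**Proof.** *The event.* Let $\mathcal E$ be the event that, for all $j$,
$$\tfrac12(\Sigma_j+\Delta I)\preceq\hat\Sigma_j+\Delta I\preceq\tfrac32(\Sigma_j+\Delta I).$$
Condition on samples 1–3 and apply Lemma 4 to the matrices
$$(\Sigma_j+\Delta I)^{-1/2}Rv_jv_j^\top(\Sigma_j+\Delta I)^{-1/2}.$$
They have norm $O(1/\Delta)$ and mean at most $I$. A union bound over the $O(N)$ cells gives the stated probability when $C_0$ is large.

Since $(\Sigma_j)_{11}=\mathbb P(R1_j)\asymp P_j$, on $\mathcal E$ we have
$$\Delta_j\asymp\eta_j,\qquad |u_j|^2\lesssim1/\eta_j,\qquad 0\preceq\Omega_j:=\mathbb P\Gamma_j\preceq2I.\tag{9}$$
Below we condition on samples 1–4, with $\mathcal E$ holding, and then average the resulting bounds over those samples.

*Bias.* Fix a cell, and work in $L_2$ of the measure $1_j\pi\,d\mathbb P$, with inner product $\langle\cdot,\cdot\rangle$. The cell's contribution to $B$ is $\langle f_1,f_2\rangle$, where
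$$f_1=w(1/\hat\pi-1/\pi),\qquad f_2=\lambda-\hat\lambda.$$
Let $\Phi$ map a vector $c$ to the function $u_j^\top c$. Then $\Phi^*\Phi=\Omega_j$, $\mathbb P\xi_j=\Phi^*f_1$ and $\mathbb P\zeta_j=\Phi^*f_2$. The cell's contribution to the conditional mean of $\hat B$ is therefore
$$\langle f_1,\Phi F(\Phi^*\Phi)\Phi^*f_2\rangle=\langle f_1,f_2\rangle-\langle f_1,Q(\Phi\Phi^*)f_2\rangle.$$
By (7) and (9), $\|f\|_Q=\langle f,Q(\Phi\Phi^*)f\rangle^{1/2}$ is a seminorm bounded by $\langle f,f\rangle^{1/2}$. The absolute bias in the cell is at most $\|f_1\|_Q\|f_2\|_Q$.

Let $f$ be either $f_1/T_j$ or $f_2$. Taylor expansion of $1/\pi$ or $\lambda$, and the definition of $v_j$, give
$$f=v_j^\top c+\tilde f,\qquad |c|\lesssim1,\qquad |\tilde f|\lesssim h_j^s$$
on the cell. Since $v_j^\top c=\Phi G_j^{1/2}c$, (7) implies
$$\|v_j^\top c\|_Q^2=c^\top G_j^{1/2}\Omega_jQ(\Omega_j)G_j^{1/2}c\le\frac{2\,c^\top G_jc}{J^2}.$$
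Also $c^\top\Sigma_jc=\langle f-\tilde f,f-\tilde f\rangle$, so on $\mathcal E$
$$c^\top G_jc\lesssim c^\top\Sigma_jc+\eta_j\lesssim e_j^\pi+e_j^\lambda+\eta_j.$$
The absolute bias in the cell is thus at most a constant times
$$T_j\left\{h_j^{2s}P_j+\frac{e_j^\pi+e_j^\lambda+\eta_j}{J^2}\right\}.$$
By (5) and $\Delta/J^2\asymp1/N$, its expectation is $O(T_j\omega_j)$. By (4), these bounds sum to $O(r_n)$. The part of $B$ outside the cells is at most a constant times $\mathbb E\{(1+|Y|)1(|Y|\ge T)\}\lesssim T^{1-q}\asymp r_n$.

*Variance.* Fix $k$, and let $K$ be the kernel in braces in (8). For a nonempty set $S\subseteq\{0,\dots,k+1\}$ of size $r$, let $K_S$ be $K$ with the arguments outside $S$ integrated out.

The Hoeffding component indexed by $S$ is obtained by centering $K_S$ in each argument. Neither centering nor symmetrizing increases its second moment. The corresponding degenerate U-statistic therefore has variance at most
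$$\binom nr^{-1}\mathbb P^r(K_S^2)\le(J/n)^r\,\mathbb P^r(K_S^2).\tag{10}$$
Write $K_S=\sum_jK_{S,j}$. The term $K_{S,j}$ vanishes unless all its arguments lie in cell $j$. Hence $K_S^2=\sum_jK_{S,j}^2$.

For every fixed vector $c$, (9), $\pi\ge\epsilon$ and Cauchy–Schwarz give
$$\begin{aligned}
\mathbb P\{(\xi_j^\top c)^2\}&\lesssim T_j^2|c|^2, & \{(\mathbb P\xi_j)^\top c\}^2&\lesssim T_j^2e_j^\pi|c|^2,\\
\mathbb P(|\Gamma_jc|^2)&\lesssim|c|^2/\eta_j, & |\Omega_jc|^2&\le4|c|^2,\\
\mathbb P(|\zeta_j|^2)&\le\operatorname{tr}\Omega_j\lesssim1, & |\mathbb P\zeta_j|^2&\lesssim e_j^\lambda.
\end{aligned}$$
Apply these bounds from left to right along the product defining $K_{S,j}$. Use the left column at positions in $S$ and the right column elsewhere. If $r'$ of the positions $1,\dots,k$ belong to $S$, the result is
$$\mathbb P^r(K_{S,j}^2)\le C^{k+2}\,T_j^2\,\eta_j^{-r'}\,(e_j^\pi)^{1(0\notin S)}(e_j^\lambda)^{1(k+1\notin S)}.$$
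By (5) and independence of the two errors, the right side has expectation at most $C^{k+2}T_j^2\eta_j^{2-r}$, for a larger $C$.

Now $J\le n\Delta\le n\eta_j$, so $(J/n)^r\eta_j^{2-r}\le J\eta_j/n$. Insert this in (10), and use Minkowski's inequality over the at most $2^J$ sets $S$ and over $k$. We obtain
$$\mathbb E\{1_{\mathcal E}\operatorname{var}(\hat B\mid\text{samples 1–4})\}
\le C_1^J\frac Jn\sum_jT_j^2\eta_j
\lesssim C_1^J\frac{Tr_n\log^3n}{n}
\asymp C_1^J\,T^{-p}r_n^2\log^4n.$$
Here we used (4), $T_j\le T$ and $N\asymp T^{q+p}$. The constant $C_1$ does not depend on $c_0$. Choose $c_0$ so small that $C_1^J\le T^{p/2}$ for large $n$. The last display is then $o(r_n^2)$, which completes the proof. ∎

The estimator is $\mathbb P_n\hat\phi-\hat B$, with the average taken over sample 5, clipped to $\pm(1+M^{1/q}/\epsilon)$. Given a single sample, split it into five equal folds, discarding at most four observations. Rotate the roles of the folds cyclically, and average the five estimates. Let $\hat\psi$ be the vector obtained by doing this for each coordinate.

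**Theorem 2.** *Let $s>(d+p)/2$ and $q\ge2$. Then*
$$\sup_{\mathbb P\in\mathcal P_{s,q}}\mathbb E|\hat\psi-\psi|\lesssim n^{-1/2}+r_n.$$
*If $q\ge p+2$, then for every $t>0$,*
$$\sup_{\mathbb P\in\mathcal P_{s,q}}\mathbb P\left\{\sqrt n\,\big|\hat\psi-\psi-\mathbb P_n(\phi-\psi)\big|>t\right\}\to0.\tag{11}$$

**Proof.** As noted, we may assume $q\le p+2$. For one rotation, before clipping,
$$\mathbb P_n\hat\phi-\hat B-\psi=(\mathbb P_n-\mathbb P)\phi+(\mathbb P_n-\mathbb P)(\hat\phi-\phi)+(\mathbb P\hat\phi-\psi-B)+(B-\hat B).$$
The first term has variance $O(1/n)$. The third has expected absolute value $o(r_n)$, by (1) and (6). Lemma 1 controls the fourth on $\mathcal E$.

For the second term, let $D$ be the pointwise sum of the four absolute nuisance errors. It is bounded, and $|\hat\phi-\phi|\lesssim(1+|Y|)D$. Hölder's inequality gives
$$n\,\mathbb E\big[\{(\mathbb P_n-\mathbb P)(\hat\phi-\phi)\}^2\big]\le\mathbb E\|\hat\phi-\phi\|^2\lesssim(\mathbb E\|D\|^2)^{1-2/q}.$$
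This is bounded if $q=2$, and tends to zero uniformly if $q>2$, by (6).

Clipping cannot increase the error, and it limits the contribution of $\mathcal E^c$ to $O(n^{-2})$. This proves the risk bound.

If $q=p+2$, then $r_n=(n\log n)^{-1/2}=o(n^{-1/2})$. The last three terms are then uniformly $o_{\mathbb P}(n^{-1/2})$, and clipping is inactive with probability tending to one. Averaging the leading terms over the five folds gives (11). ∎

When $q\ge p+2$, the third moment of $\phi$ is uniformly bounded and $\mathbb E\|\hat\phi-\phi\|^2\to0$ uniformly. By (11) and the Berry–Esseen theorem, the Wald interval for a coordinate, based on the sample variance of $\hat\phi$, is asymptotically valid. This holds uniformly over distributions for which that coordinate of $\phi$ has variance bounded away from zero.

**Corollary 1.** *Let $s>(d+p)/2$ and $q\ge2$.*

1. *The minimax mean absolute error over $\mathcal P_{s,q}$ has order $n^{-1/2}+(n\log n)^{-(q-1)/(q+p)}$, both for $\psi$ and for the average treatment effect.*
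2. *An estimator satisfying (11) exists if and only if $q\ge p+2$.*
3. *If $p<q<p+2$, then $\pi,\lambda,\gamma,\beta$ can all be estimated uniformly at rate $o(n^{-1/4})$ in $L_2(\mathbb P)$, yet no estimator of $\psi$ is uniformly root-$n$ consistent.*

**Proof.** The claims about $\psi$ follow from Theorems 1 and 2, since $\sqrt n\,r_n\to\infty$ exactly when $q<p+2$. Part 3 also uses (6), with $\alpha>1/2$ and $q/(q+p)>1/2$.

For the treatment effect, apply Theorem 2 to both exposure levels. In the family (2) the effect equals $2\psi$, which gives the lower bound $r_n$. For the lower bound $n^{-1/2}$, take $Y\sim g$ and $\pi=1/2$, and apply the two-point bound to $\lambda=1/2$ and $\lambda=1/2+c'n^{-1/2}\sin y_1$. ∎

### 2.4 Black-Box Nuisance Estimates

Part 3 of the corollary shows that the usual $n^{-1/4}$ condition is insufficient for unbounded outcomes. We now find its replacement when only the sizes of the nuisance errors are known, in the framework of Balakrishnan et al. (2023). The lower bound places a random-sign construction, of the kind used by Robins et al. (2009) and Jin and Syrgkanis (2024), in the tail of the outcome.

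For $\delta_\pi,\delta_\lambda\in(0,1]$, let $\delta_-$ and $\delta_+$ be their minimum and maximum.

**Theorem 3.** *Assume (A1) and (A3), with $q\ge2$. Fix nuisance estimates with $\epsilon\le\hat\pi,\hat\gamma\le1$, $0\le\hat\lambda\le1$ and $|\hat\beta|\le M^{1/q}$. If $\|\hat\pi-\pi\|\le\delta_\pi$ and $\|\hat\lambda-\lambda\|\le\delta_\lambda$, then*
$$\mathbb E|\mathbb P_n\hat\phi-\psi|\lesssim n^{-1/2}+\delta_-\delta_+^{1-2/q}+\big(\|\hat\beta-\beta\|+\|\hat\gamma-\gamma\|\big)\|\hat\gamma-\gamma\|.$$
*Conversely, take $\hat\pi=\hat\lambda=\hat\gamma=1/2$ and $\hat\beta=0$. Over the distributions satisfying these conditions and $\gamma\equiv1/2$, every estimator has worst-case mean absolute error $\gtrsim n^{-1/2}+\delta_-\delta_+^{1-2/q}$.*

**Proof.** Let $f_-$ and $f_+$ be the errors of $\hat\pi$ and $\hat\lambda$, ordered by their bounds $\delta_-$ and $\delta_+$. Both are at most one in absolute value. Hölder's inequality with exponents $q$, $2$ and $2q/(q-2)$ gives
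$$|B|\lesssim\mathbb P\{(1+|Y|)|f_-f_+|\}\lesssim\|f_-\|\,\|f_+\|_{L_{2q/(q-2)}}\le\delta_-\delta_+^{1-2/q}.$$
The upper bound follows from (1) and $\|\hat\phi\|\lesssim1$.

For the converse, the first paragraph of the proof of Theorem 1 that treats $n^{-1/2}$ applies unchanged. For the other term, put $T=c\,\delta_+^{-2/q}$ and $\mathcal C=[T,2T]^p$. Let $Y$ be uniform on $\mathcal C\cup(-\mathcal C)$ with probability $\delta_+^2$, and zero otherwise. Take $X$ independent of the other variables. Then (A3) holds for small $c$.

Set $\pi(0)=\lambda(0)=1/2$, $a_\pi=\delta_\pi/(4\delta_+)$ and $a_\lambda=\delta_\lambda/(4\delta_+)$. Split $\mathcal C$ into $k$ sets $\mathcal C_j$ of equal volume. For $\sigma\in\{-1,1\}^k$, define
$$\begin{aligned}
\mathbb P_\sigma:&\quad \pi=\tfrac12+\sigma_ja_\pi,\quad\lambda=\tfrac12\pm\sigma_ja_\lambda&&\text{on }\pm\mathcal C_j,\\
\mathbb P_*:&\quad \pi=\tfrac12,\quad\lambda=\tfrac12\pm2a_\pi a_\lambda&&\text{on }\pm\mathcal C.
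\end{aligned}$$
All these distributions satisfy the stated conditions.

For uniformly random $\sigma$, the averages of $\pi$ and $\pi\lambda$ equal their values under $\mathbb P_*$. The mixture of the $\mathbb P_\sigma^n$ therefore agrees with $\mathbb P_*^n$ on the event that no set $\mathcal C_j\cup(-\mathcal C_j)$ contains two observations. Their total variation distance is at most $n^2/k$.

As $k\to\infty$, $\psi(\mathbb P_\sigma)\to0$ in probability. Under $\mathbb P_*$, each coordinate of $\psi$ equals $6T\delta_+^2a_\pi a_\lambda\asymp\delta_-\delta_+^{1-2/q}$. The testing argument from Theorem 1 finishes the proof. ∎

Thus, for equal error bounds, the $n^{-1/4}$ requirement on $\hat\pi$ and $\hat\lambda$ becomes $n^{-q/\{4(q-1)\}}$. This is $n^{-1/3}$ with four moments and $n^{-3/8}$ with three. With only two moments, the worst-case error is as large as the smaller of the two nuisance error bounds.

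## 3 Application to Missing Instruments

Now let $Z$ be an instrument, $A\in\{0,1\}$ a fully observed treatment, and $Y$ a scalar outcome. Missingness of $Z$ may depend on $W=(X,A,Y)$. Write $\psi_z^y$ and $\psi_z^a$ for the means of $Y$ and $A$ under instrument level $z$, and $\phi_z^y,\phi_z^a$ for the corresponding versions of $\phi$. Under the earlier causal assumptions, together with exclusion, relevance and monotonicity, the local average treatment effect is
$$\theta=\frac{\psi_1^y-\psi_0^y}{\psi_1^a-\psi_0^a}$$
(Imbens and Angrist, 1994; Kennedy, 2020).

Let $\mathcal P^{\mathrm{IV}}_{s,q}$ contain the distributions compatible with these assumptions that satisfy (A1)–(A3) and $\psi_1^a-\psi_0^a\ge\epsilon$. Here (A2) is imposed on $\pi$ and $\lambda$ for each value of $A$, and also on $\mathbb E(A\lambda\mid X)$ and $\mathbb E\{A(1-\lambda)\mid X\}$.

**Theorem 4.** *Let $s>(d+1)/2$ and $q\ge2$. Then*
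$$\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P^{\mathrm{IV}}_{s,q}}\mathbb E|\hat\theta-\theta|\asymp n^{-1/2}+(n\log n)^{-(q-1)/(q+1)}.$$
*There is an estimator that is uniformly asymptotically linear, in the sense of (11), with influence function*
$$\frac{(\phi_1^y-\phi_0^y)-\theta(\phi_1^a-\phi_0^a)}{\psi_1^a-\psi_0^a}$$
*if and only if $q\ge3$.*

**Proof.** For the upper bound, take $p=1$ in Section 2.3 and split every cell in two according to $A$. This changes (4) by at most a factor of two, and the Taylor expansions hold within each new cell. For the outcome $A$, replace $M$ by $\max(M,1)$ and note that $w$ is bounded. The proofs of Lemma 1 and Theorem 2 then apply to all four means. Set
$$\hat\theta=\frac{\hat\psi_1^y-\hat\psi_0^y}{\max(\hat\psi_1^a-\hat\psi_0^a,\ \epsilon/2)}.$$
Its error is at most a constant times the sum of the four errors. For $q\ge3$, Taylor expansion of the ratio gives the stated influence function.

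For the lower bound, start from any distribution in the proof of Theorem 1, with outcome density $f$ and exposure regression $\lambda$. Transform each observation by tossing a fair coin.

- On heads, set $A=1$, keep $(X,R,Y)$, and replace $Z$ by one with probability $1/2$.
- On tails, set $A=0$, keep $X$, and independently draw $Y\sim g$, $R\sim\mathrm{Bernoulli}(1/2)$ and $Z\sim\mathrm{Bernoulli}(1/4)$.

The new observed data can be generated from the old observed data. The new instrument regression is $(1+\lambda)/2$ for $A=1$ and $1/4$ for $A=0$. Missingness remains at random, the instrument has probability $1/2$, and (A1)–(A3) hold whenever they held originally.

The new law is that of a randomized instrument in a population with three types. Always-takers have outcome subdensity $f(1-\lambda)/2$, and never-takers have outcome subdensity $g/4$. Compliers have probability $1/2$, treated outcome density $2f\lambda$, and untreated outcome density $g$. Exclusion and monotonicity therefore hold, $\psi_1^a-\psi_0^a=1/2$, and
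$$\theta=2\int yf(y)\lambda(y)\,dy=\psi.$$
Any estimator of $\theta$ thus gives an estimator of $\psi$, and Theorem 1 applies. For $q<3$ it rules out uniform root-$n$ consistency. ∎

## 4 Discussion

Under strict positivity and Hölder smoothness $s>(d+p)/2$, we found the minimax rate for treatment effects with a missing exposure and $q\ge2$ conditional outcome moments. The efficiency bound of Kennedy (2020) is uniformly attainable when $q\ge p+2$, and uniform root-$n$ estimation is impossible otherwise. The proof of Theorem 1 uses only one coordinate of $\psi$. Allowing missingness to depend on additional unbounded outcomes therefore raises the common moment requirement, even when only the first outcome is of interest.

Several questions remain. Our statements are minimax, and do not exclude faster convergence at a particular distribution. For $s\le(d+p)/2$ the lower bound still holds, but we have not given a matching upper bound. The estimator depends on the constants of the model, so adaptive tuning and finite-sample behavior need further study. Finally, the lower bound uses the freedom of a Hölder function to vary on the same scale throughout its domain. It would be useful to know how far the threshold falls when the missingness probability is assumed to be monotone in the outcome, or to flatten in the tails.

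## Appendix

The first lemma supplies the priors for Theorem 1. Its duality and change-of-measure arguments follow Wu and Yang (2016).

**Lemma 2.** *For each integer $L\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,25L^2]$ with mean one and the same first $L$ moments, whose integrals of $1/(1+t)$ differ by at least $1/12$.*

**Proof.** Let $f(t)=1/(1+t)$ on $I=[1,1+24L^2]$. Suppose a polynomial $P$ of degree at most $L$ satisfies $\sup_I|P-f|<1/24$. Then $|P|\le1$ on $I$, and Markov's inequality for polynomials gives $|P'|\le2L^2/(24L^2)=1/12$ there. This leads to the contradiction
$$\tfrac16=f(1)-f(2)<\tfrac1{12}+\tfrac2{24}=\tfrac16.$$

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure on $I$ of total variation two that annihilates all polynomials of degree at most $L$ and integrates $f$ to at least $1/12$. Its positive and negative parts, $\rho_0$ and $\rho_1$, are probability measures.

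Define $\nu_i(dt)=t^{-1}\rho_i(dt)$ on $I$, and put the remaining mass at zero. For $r\ge1$ we have $\int t^r\,d\nu_i=\int t^{r-1}\,d\rho_i$, which gives the claims about moments. Finally,
$$\int\frac{d\nu_i}{1+t}=1-\int\frac{t}{1+t}\,d\nu_i=1-\int f\,d\rho_i.\qquad∎$$

The remaining two lemmas are published results used in Section 2.3.

**Lemma 3** (Györfi et al., 2002, Theorem 11.3). *Suppose a regression function $f$ satisfies $|f|\le b$, and the conditional variance of the response is at most $\sigma^2$. Let $\hat f$ be a least squares fit from $n$ iid observations over a $K$-dimensional linear space $\mathcal F$, truncated to $[-b,b]$. For a universal constant $C$ and any covariate distribution,*
$$\mathbb E\|\hat f-f\|^2\le C\max(\sigma^2,b^2)\frac{K(1+\log n)}n+8\inf_{\tilde f\in\mathcal F}\|\tilde f-f\|^2.$$

**Lemma 4** (a special case of Tropp, 2012, Theorem 1.4). *Let $\Xi_1,\dots,\Xi_n$ be iid $K\times K$ matrices with $0\preceq\Xi_i\preceq\Lambda I$ and $\mathbb E\Xi_i\preceq I$. For a universal constant $c>0$,*
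$$\mathbb P\left(\Big\|\frac1n\sum_{i=1}^n\Xi_i-\mathbb E\Xi_1\Big\|_{\mathrm{op}}>\frac12\right)\le2Ke^{-cn/\Lambda}.$$
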